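# DISTANCES BETWEEN SPARSELY OBSERVED STOCHASTIC PROCESSES WITHOUT NORMALITY: CONSISTENCY AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

Sparsely observed curves can be clustered by means of the conditional expectation of their squared $L_2$ distance, given the data. Peng and Müller (2008) showed that this distance can be estimated consistently for smooth Gaussian processes. We remove both normality and smoothness. The distance between two subjects can be estimated consistently for all square integrable processes and all error laws with finite variance if and only if a positive fraction of the population is measured more often than either subject. For arbitrary laws on $\beta$-Hölder trajectories with normal errors, we bound the minimax risk from both sides. When each of $n$ curves is measured $M$ times, the risk is governed by two terms, $M^{-\beta M}$ and $n^{-\beta/(2\beta+1)}$, with a transition at $M\sim\log n/\{(2\beta+1)\log\log n\}$.

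*Key words and phrases.* Clustering of trajectories, empirical Bayes, functional data analysis, identifiability, minimax risk, universal consistency.

**1. Introduction.** Distance-based clustering and scaling of longitudinal data require a dissimilarity that can be computed from a few noisy measurements per subject. Let $X_1,\dots,X_n$ be independent copies of a process $X$ on $[0,1]$, and suppose that one observes

$$Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad 1\le l\le n_i,\quad 1\le i\le n.\tag{1.1}$$

Write $\mathbf Z_i=(T_{il},Y_{il})_{l\le n_i}$, and let $\|\cdot\|$ be the norm of $L_2[0,1]$. Motivated by bidding patterns in online auctions, Peng and Müller (2008) introduced the distance

$$\tilde D(i,j)=\{\mathrm E(\|X_i-X_j\|^2\mid \mathbf Z_i,\mathbf Z_j)\}^{1/2}.\tag{1.2}$$

Their Theorem 2.1 states that a plug-in estimate based on $K$ principal components converges to $\tilde D(i,j)$ in probability when first $n\to\infty$ and then $K\to\infty$. It assumes that process and errors are Gaussian, together with the smoothness conditions of Yao, Müller and Wang (2005).

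Normality is a serious restriction here, because a population with distinct clusters is not Gaussian. The plug-in procedure depends on it. Suppose that $X$ is the constant $1$ or $-1$ with equal probability, that the errors are standard normal, and that $n_1=n_2=1$. Then

$$\tilde D^2(1,2)=2-2\tanh(Y_{11})\tanh(Y_{21}),$$

whereas the normal-theory formula that the procedure estimates equals $1+(Y_{11}-Y_{21})^2/4$.

We determine when (1.2) can be estimated without a model for the law of $X$, and how accurately. Theorem 2.1 below provides one estimate, with no truncation parameter $K$, that is consistent for every square integrable process and every error law with finite variance, as long as $n_i$ and $n_j$ are below the largest possible count. For Gaussian data it is consistent for all pairs. At the largest count, no estimate is consistent for all laws. Theorem 3.1 shows that the resulting irreducible error is nevertheless very small: for $\beta$-Hölder trajectories and largest count $M$, its logarithm is asymptotic to $-\beta M\log M$. The sampling error has the exponent of one-dimensional smoothing, although the conditional expectations involved are functions of about $2M$ variables.

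Later work has sharpened the theory for covariances and principal components [Cai and Yuan (2010), Zhang and Wang (2016), Yan and Yao (2026)]. As the example shows, these quantities do not determine (1.2). The closest results are those of Gajardo, Dai and Müller (2021), who obtain rates for the conditional distributions of principal component scores under normality. Without normality they treat the best linear predictor of a subject whose measurements become dense. James and Sugar (2003) and Dey et al. (2023) depart from normality through Gaussian mixture and latent Gaussian models, respectively. We know of no earlier distribution-free result for (1.2).

Using one additional observation to reveal a posterior mean is an empirical Bayes idea. It goes back to the binomial example of Robbins (1956) and to Johns (1957), and was developed for replicated scalar data by Ignatiadis et al. (2023). Our estimate of the error variance from nearby times is of the type used by Lin and Wang (2022). Cai and Yuan (2010) showed, for covariances, that smooth trajectories lead to nearly one-dimensional rates. The main new ingredient is an inequality, Lemma A.3, which shows that the law of $M$ measurements almost determines the law of $M+1$.

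Section 2 treats consistency and Section 3 minimax rates. Concluding remarks follow in Section 4, and all proofs are in the Appendix.

**2. Estimating the distance for an arbitrary process.** We assume the following throughout this section.

(A) The process $X$ is jointly measurable with $\mathrm E\|X\|^2<\infty$. The errors are i.i.d. with mean $0$ and variance $\sigma^2<\infty$. The times are i.i.d. with a density $g$ that is bounded away from $0$ and $\infty$. The $n_i$ are i.i.d. copies of an integer $N\ge1$ with $P(N\ge2)>0$. Processes, errors, times and counts are mutually independent.

None of these distributions is known. Measurements recorded in time order should first be permuted at random within each subject. Let

$$M^*=\sup\{m:P(N=m)>0\}\in[2,\infty].$$

2.1. *Definition and basic properties.* Put $\tilde X_i=\mathrm E(X_i\mid\mathbf Z_i)$, $b_i=\mathrm E(\|X_i\|^2\mid\mathbf Z_i)$ and $v_i=b_i-\|\tilde X_i\|^2$.

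PROPOSITION 2.1. *Under* (A), *the following hold.*

1. *For $i\neq j$,*
$$\tilde D^2(i,j)=b_i+b_j-2\langle\tilde X_i,\tilde X_j\rangle=v_i+v_j+\|\tilde X_i-\tilde X_j\|^2.\tag{2.1}$$
2. *If $(T^*,Y^*)$ is a further measurement of subject $i$, then*
$$\mathrm E(Y^*\mid\mathbf Z_i,T^*=s)=\tilde X_i(s),\qquad \int_0^1\mathrm E(Y^{*2}\mid\mathbf Z_i,T^*=s)\,ds=b_i+\sigma^2.\tag{2.2}$$

The measurement $(T^*,Y^*)$ is not available for subject $i$. However, every subject with more than $n_i$ measurements supplies a copy of $(\mathbf Z_i,T^*,Y^*)$.

2.2. *Estimation.* Let $q$ be the largest power of $2$ not exceeding $\max(1,\log n)$. Divide $[0,1]$ into $q$ equal intervals. Divide $\mathbb R$ into intervals of length $1/q$ covering $[-q,q)$, and two half-lines. A *regressogram* averages a response over each cell of the resulting product partition of the predictor space; empty averages are $0$.

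Let $\hat\sigma^2$ be the average of $(Y_{k1}-Y_{k2})^2/2$ over the subjects $k$ with $n_k\ge2$ whose first two times fall in the same interval.

Consider a subject $i$ with $n_i=m$, and suppose first that some subject has more than $m$ measurements. From all subjects $k$ with $n_k>m$, compute the regressograms $\hat r_1$ of $Y_{k,m+1}$ and $\hat r_2$ of $Y_{k,m+1}^2$ on the predictor $((T_{kl},Y_{kl})_{l\le m},T_{k,m+1})$. Set

$$\hat X_i(s)=\hat r_1(\mathbf Z_i,s),\qquad \hat v_i=\Big\{\int_0^1\hat r_2(\mathbf Z_i,s)\,ds-\hat\sigma^2-\|\hat X_i\|^2\Big\}_+.\tag{2.3}$$

If no subject has more than $m$ measurements, we use the formulas that hold under normality,

$$\tilde X_i(s)=\mu(s)+c_i(s)^T\Sigma_i^{-1}(\mathbf Y_i-\boldsymbol\mu_i),\qquad v_i=\int_0^1\{C(s,s)-c_i(s)^T\Sigma_i^{-1}c_i(s)\}\,ds.\tag{2.4}$$

Here $\mu$ and $C$ are the mean and covariance of $X$, $c_i(s)=(C(s,T_{il}))_l$, and $\boldsymbol\mu_i$ and $\Sigma_i$ are the mean and covariance of $\mathbf Y_i=(Y_{il})_l$ given the times. From the subjects $k\ne i$, compute the regressograms $\hat\mu$ of $Y_{k1}$ and $\hat U$ of $Y_{k1}^2$ on $T_{k1}$. From those with $n_k\ge2$, compute the regressogram $\hat H$ of $Y_{k1}Y_{k2}$ on $(T_{k1},T_{k2})$. In (2.4), substitute

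- $\hat\mu$ for $\mu$;
- $\hat H(s,t)-\hat\mu(s)\hat\mu(t)$ for $C(s,t)$ in $c_i$ and off the diagonal of $\Sigma_i$;
- $(\hat U-\hat\mu^2)(T_{il})$ for the diagonal entries of $\Sigma_i$;
- $\int(\hat U-\hat\mu^2)-\hat\sigma^2$ for $\int C(s,s)\,ds$.

With the Moore–Penrose inverse, and a positive part in the second formula, this defines $\hat X_i$ and $\hat v_i$.

The estimated distance is $\hat D(i,i)=0$ and

$$\hat D(i,j)=\{\hat v_i+\hat v_j+\|\hat X_i-\hat X_j\|^2\}^{1/2},\qquad i\ne j.\tag{2.5}$$

THEOREM 2.1. *Assume* (A). *Fix $i\ne j$, and condition on $n_i=m$ and $n_j=m'$, where $m,m'$ belong to the support of $N$.*

1. *If $\max(m,m')<M^*$, then $\hat D(i,j)\to\tilde D(i,j)$ in probability as $n\to\infty$.*
2. *If process and errors are Gaussian and $\sigma^2>0$, the same holds for all $m,m'$.*
3. *If $\max(m,m')=M^*$, no estimate of $\tilde D(i,j)$ is consistent for all laws of $X$. This remains true when the trajectories are bounded and infinitely differentiable, $g\equiv1$, and the errors are standard normal.*

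*In particular, for a given law of $N$, an estimate that is unconditionally consistent under all models satisfying* (A) *exists if and only if $N$ is unbounded, and* (2.5) *is then such an estimate.*

PROOF. See Appendix. □

Part 2 gives the conclusion of Peng and Müller (2008) for the estimate (2.5), with a single limit and without conditions on smoothness or eigenvalues. Part 1 covers all pairs when the counts are, for example, shifted Poisson or geometric.

2.3. *Distance-based scaling.* Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Then $\hat D(i,j)$ is the distance between $(\hat X_i,\hat v_i^{1/2}e_i)$ and $(\hat X_j,\hat v_j^{1/2}e_j)$ in $L_2[0,1]\times\mathbb R^n$. The estimated matrix is therefore Euclidean and can be used directly for classical scaling. When $N$ is unbounded, exchangeability and Theorem 2.1 show that the fraction of its entries with error above any fixed level tends to zero in probability.

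**3. Minimax rates for non-Gaussian trajectories.** Fix $\beta>0$ and $L\ge2$, and let $\ell=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of functions $x$ on $[0,1]$ with

$$\max_{0\le r\le\ell}\sup_t|x^{(r)}(t)|\le L,\qquad |x^{(\ell)}(s)-x^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}.$$

We consider all models (1.1) in which $X$ has an arbitrary law $\pi$ on $\mathcal H$, the errors are $N(0,\sigma^2)$ with $1/L\le\sigma\le L$, and $1/L\le g\le L$. All of $\pi$, $\sigma$ and $g$ are unknown, and $g$ need not be smooth. Processes, errors and times are independent as before.

The counts are now fixed. Subjects $3,\dots,n$ have $M\ge2$ measurements each, and $1\le n_1,n_2\le M$. Define

$$R_n=\inf_{\check D}\ \sup_{\pi,\sigma,g}\ \mathrm E|\check D^2-\tilde D^2(1,2)|,\qquad r_n=n^{-\beta/(2\beta+1)},$$

where $\check D$ ranges over all estimates based on the whole sample. Squared distances are the input of the `s-stress` criterion used by Peng and Müller (2008).

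THEOREM 3.1. *For each $\gamma\in(0,1)$ there are constants $c=c(\beta,L)>0$ and $B=B(\beta,L,\gamma)$ such that the following hold for all $n\ge4$ and $M\ge2$.*

1. *If $\max(n_1,n_2)<M$, then*
$$c^Mr_n\le R_n\le B^Mr_n^{1-\gamma}.$$
2. *If $\max(n_1,n_2)=M$, then*
$$c^M(M^{-\beta M}+r_n)\le R_n\le B^M\Lambda_M\,(M^{-\beta M}+r_n^{1-\gamma}),$$
*where $\Lambda_M=1$ for $\beta\le1$ and $\Lambda_M=M^{\gamma M}$ for $\beta>1$.*

PROOF. See Appendix. □

For fixed $M$ and $\beta\le1$, the error that no sample size can remove thus lies between $(cM^{-\beta})^M$ and $(BM^{-\beta})^M$. The theorem also shows how fast a common count must grow for this error to become negligible.

COROLLARY 3.1. *If every subject has $M$ measurements and $M\sim\kappa\log n/\log\log n$ with $\kappa>0$, then*

$$R_n=n^{-\beta\min\{\kappa,\;1/(2\beta+1)\}+o(1)}.$$

Part 1 also applies to random counts with a fixed unbounded law. Condition on the counts, take $M=\max(n_1,n_2)+1$, and keep $M$ measurements from each subject who has that many. The squared distance is then estimated with error $O_p(r_n^{1-\gamma})$. The same rate holds for the distance itself when $\pi$ is not a point mass, because then $\tilde D(1,2)>0$ almost surely.

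**4. Discussion.** The consistency theorem for the conditional distance does not need smoothness, and it needs a distributional assumption only for subjects with the largest possible count. For these subjects, some assumption is unavoidable, but for smooth trajectories the cost of making none decreases faster than exponentially in the count.

Some limitations remain. The bounds in Theorem 3.1 identify the exponents, but they differ by the factors $r_n^{-\gamma}$, $(B/c)^M$ and $\Lambda_M$. The estimate that attains the upper bound uses $\beta$ and $L$ and searches a large finite set, so unlike (2.5) it is not a practical algorithm. Finally, we retain the usual assumption that times and counts are independent of the trajectories, which may fail for bidding data.

## APPENDIX

Below, $c$ and $B$ are positive constants that may change from line to line. From Lemma A.2 on, $c$ depends only on $(\beta,L)$ and $B$ only on $(\beta,L,\gamma)$, unless stated otherwise.

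PROOF OF PROPOSITION 2.1. Part 1 follows from the independence of $(X_i,\mathbf Z_i)$ and $(X_j,\mathbf Z_j)$. For part 2, write $Y^*=X_i(T^*)+\varepsilon^*$. The variables $T^*$, $\varepsilon^*$ and $(X_i,\mathbf Z_i)$ are independent, and Fubini's theorem gives (2.2), the first identity holding for almost every $s$. □

**Consistency.** The first lemma is a standard form of universal consistency [Stone (1977), Györfi et al. (2002)]. We include the short proof.

LEMMA A.1. *Let $\mathrm E|W|^p<\infty$, where $p\in\{1,2\}$, and let $V$ be a random vector. Let $\hat r$ be the regressogram from $\nu_n$ independent copies of $(V,W)$, with $\nu_n$ independent of all these pairs. Suppose that the partitions are nested, generate the Borel sets, and have $K_n$ cells, where $K_n/\nu_n\to0$ in probability. Then $\mathrm E|\hat r(V)-\mathrm E(W\mid V)|^p\to0$.*

PROOF. Conditioning on cell memberships and using Jensen's inequality gives $\mathrm E|\hat r(V)|^p\le\mathrm E|W|^p$. By linearity and truncation we may therefore assume $|W|\le1$.

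Let $\bar r$ be the function of population cell means. If a cell $A$ contains $\nu_A$ sample points, the mean squared error of its average is at most $2/(\nu_A+1)$. Also, $\mathrm E\{(\nu_A+1)^{-1}\mid\nu_n\}\le\{(\nu_n+1)P(V\in A)\}^{-1}$. Hence

$$\mathrm E\{\hat r(V)-\bar r(V)\}^2\le\mathrm E\min\{4,\,2K_n/(\nu_n+1)\}\to0.$$

Finally, $\bar r(V)\to\mathrm E(W\mid V)$ in $L_2$ by martingale convergence. □

For the lower bounds, fix an infinitely differentiable $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\psi=1$ on $[1/4,1/2]$ and $\int\psi=0$. Given an integer $k\ge1$, put

$$\psi_u(t)=\psi(2kt-u+1),\quad 1\le u\le k,\qquad \delta=c_0k^{-\beta}.\tag{A.1}$$

The $\psi_u$ have disjoint supports in $(0,1/2)$, and $\psi_u=1$ on an interval $I_u$ of length $1/(8k)$. Choose $c_0=c_0(\beta,L)\le1/2$ so small that $\delta\sum_u\xi_u\psi_u$ and $1+\delta\sum_u\xi_u\psi_u$ belong to $\mathcal H$ for all $k$ and all signs $\xi_u$.

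The next lemma uses the classical parity example of signs that are $M$-wise but not mutually independent.

LEMMA A.2. *Let $M\ge2$, $g\equiv1$, and let the errors be standard normal. There are laws $\pi_+,\pi_-$ on infinitely differentiable elements of $\mathcal H$ under which the data of a subject with at most $M$ measurements have the same distribution, and for which*

$$\mathrm E|\tilde D_+^2(1,2)-\tilde D_-^2(1,2)|\ge c^MM^{-\beta M}\qquad\text{when } n_1=M,\ 1\le n_2\le M.$$

PROOF. Take $k=M+1$ in (A.1). Under $\pi_\pm$ let $X=\delta\sum_u\xi_u\psi_u$, with $\xi$ uniform on the sign vectors whose product is $\pm1$. Any $M$ of the signs are independent and symmetric under both laws. Since $M$ measurements involve at most $M$ signs, the data distributions agree.

Consider the event that the times of subject 1 fall one in each of $I_1,\dots,I_M$, that $T_{21}\in I_k$, that the other times of subject 2 exceed $1/2$, and that $Y_{11},\dots,Y_{1M},Y_{21}\in[1,2]$. Its probability is at least $M!\,(8k)^{-M-1}2^{-M}c^{M+1}$, which is bounded below by $c^M$ for a smaller $c$.

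On this event, $\tilde X_2=\delta\tanh(\delta Y_{21})\psi_k$ under both laws. Given $\mathbf Z_1$, the signs $\xi_1,\dots,\xi_M$ are independent, and $\xi_k=\pm\xi_1\cdots\xi_M$. The coefficient of $\psi_k$ in $\tilde X_1$ is thus $\pm\delta\prod_l\tanh(\delta Y_{1l})$. As $\|X\|$ is the same constant under both laws, (2.1) gives

$$|\tilde D_+^2-\tilde D_-^2|=4\delta^2\|\psi_k\|^2\tanh(\delta Y_{21})\prod_{l=1}^M\tanh(\delta Y_{1l})\ge c^MM^{-\beta M}.\qquad\square$$

PROOF OF THEOREM 2.1. We first show that $\hat\sigma\to\sigma$ in probability. The number of terms in $\hat\sigma^2$ tends to infinity in probability, since $n/q\to\infty$. Given that $T_{k1}$ and $T_{k2}$ share an interval, their joint density is at most $Bq$. Hence the conditional expectation of $\{X_k(T_{k1})-X_k(T_{k2})\}^2$ is at most $B\,\mathrm E\|X-\Pi_qX\|^2$, where $\Pi_q$ averages over the $q$ intervals. This tends to zero by dominated convergence. The errors are independent of the selection, so the average of $(\varepsilon_{k1}-\varepsilon_{k2})^2/2$ tends to $\sigma^2$. Minkowski's inequality now gives the claim.

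By (2.1) and (2.5), it suffices for parts 1 and 2 to show that $\|\hat X_i-\tilde X_i\|\to0$ and $\hat v_i\to v_i$ in probability, and likewise for $j$.

Let $m<M^*$. The number of subjects with more than $m$ measurements grows linearly in $n$, while the number of cells is bounded by a power of $\log n$. In particular, (2.3) is used with probability tending to one. Apply Lemma A.1 to $\hat r_1$ with $p=2$ and to $\hat r_2$ with $p=1$. Since $g$ is bounded below, (2.2) yields

$$\|\hat r_1(\mathbf Z_i,\cdot)-\tilde X_i\|\to0,\qquad \int_0^1\hat r_2(\mathbf Z_i,s)\,ds\to b_i+\sigma^2$$

in probability. This proves part 1.

Let $m=M^*$ and assume normality, so that (2.4) is exact and is the formula used. A normal variable satisfies $\mathrm EY^4\le3(\mathrm EY^2)^2$. Conditioning on the two independent times therefore shows that $\mathrm E(Y_{k1}Y_{k2})^2<\infty$. Apply Lemma A.1 with $p=2$ to $\hat\mu$ and $\hat H$, and with $p=1$ to $\hat U$. The estimates of $\boldsymbol\mu_i$, $\Sigma_i$ and $\int C(s,s)\,ds$ converge in probability, and those of $\mu$ and $c_i$ converge in probability in $L_2$ norm. Since $\Sigma_i\succeq\sigma^2I$, continuous mapping proves part 2.

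For part 3, use Lemma A.2 with $M=M^*$. The whole sample has the same distribution under $\pi_+$ and $\pi_-$. A consistent estimate would converge in probability to both $\tilde D_+$ and $\tilde D_-$, which differ with positive probability. The final assertion follows by summing over $m,m'$. □

**From $M$ to $M+1$ measurements.** Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. For a finite signed measure $\nu$ on $\mathcal H$, $t\in[0,1]^k$ and $y\in\mathbb R^k$, define

$$p_\nu^{k,\tau}(t,y)=\int\prod_{l=1}^k\varphi_\tau(y_l-x(t_l))\,\nu(dx),$$

$$\rho_{k,\tau}(\nu;t)=\int|p_\nu^{k,\tau}(t,y)|\,dy,\qquad \rho_{k,\tau}(\nu)=\int_{[0,1]^k}\rho_{k,\tau}(\nu;t)\,dt.$$

The quantity $\rho_{k,\tau}(\nu;t)$ is symmetric in the times and does not decrease when times are added. In the next two lemmas, $\nu=\pi-\pi'$ is a difference of probability measures, so $\rho\le2$, and $\sigma\in[1/L,L]$.

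We need one observation. Let $x(s)=(x(s_1),\dots,x(s_d))^T$, and let $W$ be a matrix with operator norm at most $1/a$. Then

$$\Big\|\int N(Wx(s),\sigma^2I)\,\nu(dx)\Big\|_1\le\rho_{d,a\sigma}(\nu;s).\tag{A.2}$$

Indeed, $N(Wx(s),\sigma^2I)$ arises from $N(x(s),a^2\sigma^2I)$ by applying $W$ and adding independent $N(0,\sigma^2(I-a^2WW^T))$ noise. This Markov kernel does not depend on $x$, and Markov kernels contract the $L_1$ norm.

LEMMA A.3. *For each $\gamma\in(0,1)$ there is $a=a(\beta,\gamma)\in(0,1)$ such that, for all $M\ge2$,*

$$\rho_{M+1,\sigma}(\nu)\le B^M\Lambda_M\{M^{-\beta M}+\rho_{M,a\sigma}(\nu)\}.$$

PROOF. Put $k=M+1$ and $\varphi=\varphi_\sigma$. We use $\|\varphi(\cdot-u)-\varphi(\cdot-u')\|_1\le L|u-u'|$.

*The case $\beta\le1$.* Fix $t$, ordered so that $t_1\le\dots\le t_k$, and consider

$$F(y)=\int\varphi(y_1-x(t_1))\prod_{l=2}^k\{\varphi(y_l-x(t_l))-\varphi(y_l-x(t_{l-1}))\}\,\nu(dx).$$

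The $M$ spacings sum to at most one, so the arithmetic–geometric mean inequality gives

$$\|F\|_1\le2\prod_{l=2}^kL^2(t_l-t_{l-1})^\beta\le2L^{2M}M^{-\beta M}.$$

Expand the product, and let $S\subset\{2,\dots,k\}$ be the set of factors in which $t_{l-1}$ is chosen. The empty set gives $p_\nu^{k,\sigma}(t,y)$. For nonempty $S$, the value $x(t_{\max S})$ does not occur in the corresponding term, and every other value occurs at most twice. So (A.2) applies with $a=2^{-1/2}$ and with $s$ equal to $t$ with one coordinate deleted. Writing $t^{-r}$ for $t$ without its $r$th coordinate, we obtain

$$\rho_{k,\sigma}(\nu;t)\le2L^{2M}M^{-\beta M}+2^M\sum_{r=1}^k\rho_{M,a\sigma}(\nu;t^{-r}).$$

Both sides are symmetric in $t$, and integration over $[0,1]^k$ gives the claim.

*The case $\beta>1$.* Fix an integer $Q\ge6(\ell+1)\beta/\gamma$. For $M<Q$ the claim follows from $\rho\le2$ by enlarging $B$. For $M\ge Q$, put $J=\lceil k/Q\rceil$ and $d=2(\ell+1)J$. Then $M/Q\le J\le3M/Q\le M$ and $d\le\gamma M/\beta$.

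Divide $[0,1]$ into $J$ equal intervals. Given $t$, split the indices $1,\dots,k$ into at most $2J$ groups, each of size at most $Q$ and with its times in a common interval. For each group, cut its interval into $2\ell+1$ equal pieces and independently draw one node uniformly from each odd-numbered piece. There are at most $d$ nodes in all.

Let $x_l^\circ$ be the value at $t_l$ of the polynomial of degree $\ell$ that interpolates $x$ at the nodes of the group of $l$. The nodes of a group are separated by at least $1/\{(2\ell+1)J\}$, so the interpolation weights are bounded in terms of $\ell$. Comparison with a Taylor polynomial gives $|x(t_l)-x_l^\circ|\le BJ^{-\beta}$.

Write $\varphi(y_l-x(t_l))=e_l+f_l$ with $f_l=\varphi(y_l-x_l^\circ)$, so that $\|e_l\|_1\le BJ^{-\beta}$. Then

$$p_\nu^{k,\sigma}(t,y)=\sum_{S\subset\{1,\dots,k\}}\int\prod_{l\in S}e_l\prod_{l\notin S}f_l\;\nu(dx).$$

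The terms with $|S|>M-d$ have total $L_1$ norm at most

$$B^MJ^{-\beta(M-d)}\le B^MQ^{\beta M}M^{-\beta M}M^{\gamma M}.$$

In each remaining term, write every $e_l$ as a difference again. This produces at most $3^k$ terms of the form

$$\pm\int\prod_{l\in S'}\varphi(y_l-x(t_l))\prod_{l\notin S'}f_l\;\nu(dx),\qquad |S'|\le M-d.$$

Each has the form in (A.2), with $s$ consisting of $t_{S'}$ and the nodes. The matrix $W$ is block diagonal, with bounded entries and blocks of size at most $Q\times(\ell+1)$. Its norm is therefore at most $1/a$ for some $a=a(\beta,\gamma)\in(0,1)$.

Given $t$, the joint density of the nodes is at most $\{(2\ell+1)J\}^d\le B^MM^{\gamma M}$. Averaging over the nodes, and adding times if there are fewer than $d$ nodes, bounds the $L_1$ norm of such a term by

$$B^MM^{\gamma M}\int_{[0,1]^d}\rho_{|S'|+d,\,a\sigma}(\nu;(t_{S'},s))\,ds.$$

The integral over $t$ is at most $B^MM^{\gamma M}\rho_{M,a\sigma}(\nu)$, because $|S'|+d\le M$. □

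Lemma A.3 involves measurements with less noise than the data have. The next lemma shows that this costs little. It uses the Hermite expansion of Gaussian mixtures [see, e.g., Wu and Yang (2020)]:

$$\frac{\varphi_\tau(y-u)}{\varphi_\tau(y)}=\sum_{j\ge0}\frac{(u/\tau)^j}{\sqrt{j!}}\,h_j(y/\tau),\tag{A.3}$$

where the $h_j$ are the orthonormal Hermite polynomials. It also uses the hypercontractive inequality of Nelson (1973). If $0<\lambda<1$ and $U_\lambda$ multiplies the Hermite component of total degree $j$ by $\lambda^j$, then $\|U_\lambda f\|_2\le\|f\|_{1+\lambda^2}$ under the standard normal law on $\mathbb R^M$.

LEMMA A.4. *For $a,\gamma\in(0,1)$, one has $\rho_{M,a\sigma}(\nu)\le B^M\rho_{M,\sigma}(\nu)^{1-\gamma}$, where $B=B(L,a,\gamma)$.*

PROOF. Fix $t$ and put $f_\tau(z)=p_\nu^{M,\tau}(t,\tau z)/\prod_l\varphi_\tau(\tau z_l)$. With norms taken under the standard normal law,

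$$\|f_\tau\|_1=\rho_{M,\tau}(\nu;t),\qquad \|f_\tau\|_2\le2\exp\{ML^2/(2\tau^2)\}.$$

By (A.3), $f_\tau=\sum_{\mathbf j}\tau^{-|\mathbf j|}a_{\mathbf j}h_{\mathbf j}$, where the sum is over multi-indices and the $a_{\mathbf j}$ do not depend on $\tau$. Consequently $U_\lambda f_\sigma=f_{\sigma/\lambda}$, and $\log\|f_\tau\|_2$ is convex in $\log\tau$.

Choose $\lambda$ so that $\eta=2\lambda^2/(1+\lambda^2)$ satisfies $(1-\eta)^2=1-\gamma$. By hypercontractivity and Hölder's inequality,

$$\|f_{\sigma/\lambda}\|_2\le\|f_\sigma\|_{1+\lambda^2}\le\|f_\sigma\|_1^{1-\eta}\|f_\sigma\|_2^\eta.$$

Define $\tau$ by $a\sigma=(\sigma/\lambda)^{1-\eta}\tau^\eta$. It is bounded below in terms of $L,a,\gamma$. Convexity gives

$$\|f_{a\sigma}\|_1\le\|f_{a\sigma}\|_2\le\|f_{\sigma/\lambda}\|_2^{1-\eta}\|f_\tau\|_2^\eta\le B^M\|f_\sigma\|_1^{1-\gamma}.$$

Integrate over $t$ and apply Jensen's inequality. □

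**Model fitting.** Two more lemmas prepare the estimate for Theorem 3.1.

LEMMA A.5. *Let $\sigma\in[1/L,L]$ and $0<\epsilon\le1$. The laws on $\mathcal H$ have an $\epsilon$-net for $\rho_{M,\sigma}$ whose cardinality $\mathcal N$ satisfies $\log\mathcal N\le B^M\epsilon^{-1/\beta-\gamma}$.*

PROOF. Regard $\lambda_x(t,y)=\varphi_\sigma(y-x(t))/\varphi_\sigma(y)$ as an element of $\mathbb H=L_2(dt\otimes\varphi_\sigma(y)\,dy)$. By the Cauchy–Schwarz inequality, $\rho_{M,\sigma}(\pi-\pi')$ is at most the norm of $\int\lambda_x^{\otimes M}(\pi-\pi')(dx)$ in $\mathbb H^{\otimes M}$.

Let $\mathcal V_k$ be the piecewise polynomials of degree at most $\ell$ on dyadic intervals of length $2^{-k}$. Put $\mathcal W_0=\mathcal V_0$ and $\mathcal W_k=\mathcal V_k\ominus\mathcal V_{k-1}$, so that $\dim\mathcal W_k\le(\ell+1)2^k$. For $x\in\mathcal H$, the Hölder norm of $x^j$ is at most $B^{j+1}$. By (A.3) and Taylor approximation, the component of $\lambda_x$ in $\mathcal W_k\otimes h_j(\cdot/\sigma)$ has norm at most

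$$w_{jk}=B^{j+1}2^{-\beta k}/\sqrt{j!}.$$

Taking tensor products splits $\mathbb H^{\otimes M}$ into orthogonal blocks, indexed by $\mathbf i$, of dimensions $d_{\mathbf i}$. In block $\mathbf i$, every mixture $\int\lambda_x^{\otimes M}\pi(dx)$ has norm at most the corresponding product $w_{\mathbf i}$ of $M$ factors $w_{jk}$.

For each $s\in(0,1)$, both $\sum_{j,k}w_{jk}^s$ and $\sum_{j,k}2^kw_{jk}^{1/\beta+s}$ are finite. Hence, for a constant $B_s$,

$$\sum_{w_{\mathbf i}<\eta}w_{\mathbf i}\le B_s^M\eta^{1-s},\qquad \sum_{w_{\mathbf i}\ge\eta}d_{\mathbf i}\le B_s^M\eta^{-1/\beta-s}.$$

Choose $\eta$ so that the first bound equals $\epsilon/4$. The projections of the mixtures on the blocks with $w_{\mathbf i}\ge\eta$ lie in a ball of radius $B^M$. Cover this ball by balls of radius $\epsilon/4$, and select one law for each ball that contains such a projection. The selected laws form an $\epsilon$-net, and

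$$\log\mathcal N\le B_s^M\eta^{-1/\beta-s}\log(12B^M/\epsilon).$$

Taking $s$ small enough proves the claim. □

LEMMA A.6. *From half of the subjects $3,\dots,n$ one can construct $\hat\sigma$, with values in a finite subset of $[1/L,L]$, such that $\mathrm E|\hat\sigma-\sigma|\le Br_n$.*

PROOF. Use $q=\lceil n^{1/(2\beta+1)}\rceil$ equal intervals and the responses $(Y_{k1}-Y_{k2})^2/2$. Given $(T_{k1},T_{k2})=(s,t)$, these have bounded variance and mean $\sigma^2+\mathrm E\{X(s)-X(t)\}^2/2$. We construct an estimate of $\sigma^2$, clip it to $[L^{-2},L^2]$, take the square root, and round to a grid of mesh at most $1/n$.

For $\beta\le1$, average the responses whose two times share an interval. Their number is binomial with mean of order $n/q$, and the bias is $O(q^{-2\beta})$. The mean absolute error after clipping is $O(q^{-2\beta}+\sqrt{q/n})=O(r_n)$.

For $\beta>1$, fit a bivariate polynomial of degree $\ell$ by least squares in each of the $q$ diagonal squares, evaluate it at the center, and average the $q$ values. The regression function is $\beta$-Hölder and equals $\sigma^2$ at each center. The expected count in a square is of order $n/q^2\ge cn^{1/3}$. Rescale each square to the unit square. By Bernstein's inequality and a union bound, outside an event of probability $O(1/n)$, all counts and all eigenvalues of the Gram matrices are of order $n/q^2$. Given such times, the $q$ values are independent, with bias $O(q^{-\beta})$ and variance $O(q^2/n)$. The error of their average is $O(q^{-\beta}+\sqrt{q/n})=O(r_n)$. □

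PROOF OF THEOREM 3.1. *Upper bounds.* We may assume that $\gamma$ is small. We will use that changing $\sigma$ to $\hat\sigma$ changes $p_\pi^{k,\sigma}(t,\cdot)$ by at most $Bk|\hat\sigma-\sigma|$ in $L_1$.

*Step 1: estimating $\pi$.* We use a version, conditional on the times, of the minimum distance method of Yatracos (1985). Given $\hat\sigma$ from Lemma A.6, take an $r_n$-net $\pi_1,\dots,\pi_{\mathcal N}$ for $\rho_{M,\hat\sigma}$ from Lemma A.5. Put $p_u=p_{\pi_u}^{M,\hat\sigma}$ and $A_{uv}=\{(t,y):p_u>p_v\}$. With $\mathbf T_k$ the times of subject $k$, let

$$\Delta(w)=\max_{u,v}\Big|\operatorname{ave}_k\Big\{1_{A_{uv}}(\mathbf T_k,\mathbf Y_k)-\int1_{A_{uv}}(\mathbf T_k,y)\,p_w(\mathbf T_k,y)\,dy\Big\}\Big|,$$

where the average is over the other half of the subjects $3,\dots,n$. Let $\hat w$ minimize $\Delta$, and set $\hat\pi=\pi_{\hat w}$.

Define $\Delta_0$ in the same way, with expectations given $\hat\sigma$ in place of averages. By Hoeffding's inequality, Lemma A.5 and $r_n^{-1/\beta}/n=r_n^2$,

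$$\mathrm E\max_w|\Delta(w)-\Delta_0(w)|\le B^Mr_n^{1-\gamma}.$$

If $\pi_{w^*}$ is within $r_n$ of $\pi$, then $\Delta_0(w^*)\le L^M(r_n+BM|\hat\sigma-\sigma|)$. Using the set $A_{\hat ww^*}$ and $g\ge1/L$, we find

$$\tfrac12L^{-M}\rho_{M,\hat\sigma}(\hat\pi-\pi_{w^*})\le\Delta_0(\hat w)+\Delta_0(w^*)\le2\Delta_0(w^*)+2\max_w|\Delta(w)-\Delta_0(w)|.$$

Therefore

$$\mathrm E\rho_{M,\hat\sigma}(\hat\pi-\pi)\le B^Mr_n^{1-\gamma}.\tag{A.4}$$

*Step 2: one further measurement.* For $i=1,2$, put $P_i=p_\pi^{n_i+1,\sigma}$ and $\hat P_i=p_{\hat\pi}^{n_i+1,\hat\sigma}$. We claim that $\mathrm E\iint|\hat P_i-P_i|\le\delta_n$, where

$$\delta_n=B^Mr_n^{1-\gamma}\ \text{ in part 1},\qquad \delta_n=B^M\Lambda_M(M^{-\beta M}+r_n^{1-2\gamma})\ \text{ in part 2},$$

and $B\ge1$. In part 1 we have $n_i+1\le M$, so the claim follows from (A.4) and Lemma A.6. In part 2 we have $n_i+1\le M+1$. Apply Lemmas A.3 and A.4 at noise level $\hat\sigma$, and then Jensen's inequality, (A.4) and Lemma A.6.

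*Step 3: the distance.* Let $\check X_i$, $\check b_i$ and $\check D$ be the quantities in (2.1) computed under the model $(\hat\pi,\hat\sigma)$. All trajectories are bounded by $L$, so

$$|\check D^2-\tilde D^2(1,2)|\le\sum_{i=1}^2\Big\{|\check b_i-b_i|+2L\int_0^1|\check X_i-\tilde X_i|\Big\}.\tag{A.5}$$

Denote by $(s,z)$ the last time and response in $P_i$, and let $p=p_\pi^{n_i,\sigma}$. By (2.2),

$$p=\int P_i\,dz,\qquad p\,\tilde X_i(s)=\int zP_i\,dz,\qquad p\,(b_i+\sigma^2)=\iint z^2P_i\,dz\,ds.$$

The same identities hold in the fitted model. Since $|\check X_i|\le L$ and $\check b_i+\hat\sigma^2\le2L^2$, subtraction gives

$$p\,|\check X_i(s)-\tilde X_i(s)|\le\int(|z|+L)\,|\hat P_i-P_i|\,dz,$$

$$p\,|\check b_i-b_i|\le\iint(z^2+2L^2)\,|\hat P_i-P_i|\,dz\,ds+p\,|\hat\sigma^2-\sigma^2|.$$

The data $\mathbf Z_i$ are independent of $(\hat\pi,\hat\sigma)$ and have density at most $L^Mp$. Under both $P_i$ and $\hat P_i$, the variable $z$ is a bounded variable plus a normal one. Splitting the integrals at $z^2=u$ thus bounds the expectation of (A.5) by

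$$B^M\{(1+u)\delta_n+e^{-u/B_0}\},\qquad B_0=B_0(L).$$

Take $u=B_0\log(2+1/\delta_n)$. In part 1, $u\le B\log n\le Br_n^{-\gamma}$. In part 2, $\delta_n\ge M^{-\beta M}$, so $u\le BM\log M$, which is absorbed in $B^M$. Replacing $\gamma$ by $\gamma/2$ gives both upper bounds.

*Lower bounds.* Take $g\equiv1$ and $\sigma=1$. In part 2, Lemma A.2 and the triangle inequality give

$$R_n\ge\tfrac12\mathrm E|\tilde D_+^2-\tilde D_-^2|\ge c^MM^{-\beta M}.$$

It remains to prove $R_n\ge c^Mr_n$ in both parts. We use Assouad's method [see Tsybakov (2009)].

Take $k=\lceil(nM)^{1/(2\beta+1)}\rceil$ in (A.1). For $\omega\in\{-1,1\}^k$, let $f_\omega=1+\delta\sum_u\omega_u\psi_u$, and let $X=\xi f_\omega$ with a symmetric random sign $\xi$. Since $\int\psi=0$, the number $\|f_\omega\|^2\ge1$ does not depend on $\omega$. By (2.1),

$$\tilde D_\omega^2(1,2)=2\|f_\omega\|^2(1-\tanh S_1\tanh S_2),\qquad S_i=\sum_lf_\omega(T_{il})Y_{il}.$$

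Let $E_u$ be the set of values of $(\mathbf Z_1,\mathbf Z_2)$ for which $T_{11}\in I_u$, all other times exceed $1/2$, and all responses lie in $[1,2]$. These sets are disjoint and have Lebesgue measure at least $4^{-M}/(8k)$. On each of them, the density of $(\mathbf Z_1,\mathbf Z_2)$ is at least $c^M$ for every $\omega$.

Let $\omega'$ differ from $\omega$ only in coordinate $u$. On $E_u$, passing from $\omega$ to $\omega'$ leaves $S_2\ge1$ unchanged and moves $S_1$ by at least $2\delta$ within $[0,4M]$. Hence $|\tilde D_\omega^2-\tilde D_{\omega'}^2|\ge c^M\delta$ on $E_u$.

By convexity, the Kullback–Leibler divergence between the laws of subjects $3,\dots,n$ under $\omega$ and $\omega'$ is at most

$$2nM\delta^2\|\psi_u\|^2\le nM\delta^2/k\le c_0^2\le1/4.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For each fixed value of $(\mathbf Z_1,\mathbf Z_2)$ in $E_u$, the conditional risks of any estimate under $\omega$ and $\omega'$ therefore sum to at least $c^M\delta/2$. Integrate over $E_u$, average over $\omega$, and sum over the $k$ values of $u$. This gives $R_n\ge c^M\delta$, and hence $R_n\ge c^Mr_n$ for a smaller $c$. □

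PROOF OF COROLLARY 3.1. Here $M\log M\sim\kappa\log n$. Thus $c^M$ and $B^M$ are $n^{o(1)}$, $M^{-\beta M}=n^{-\beta\kappa+o(1)}$, and $\Lambda_M\le n^{\gamma\kappa+o(1)}$. Apply part 2 of Theorem 3.1, let $n\to\infty$ in $\log R_n/\log n$, and then let $\gamma\to0$. □

## REFERENCES

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Dey, D., Ghosal, R., Merikangas, K. and Zipunnikov, V. (2023). Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084.

Gajardo, Á., Dai, X. and Müller, H.-G. (2021). Predictive distributions and the transition from sparse to dense functional data. arXiv:2109.02236; *Statist. Sinica*, DOI 10.5705/ss.202024.0253.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

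Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *J. Amer. Statist. Assoc.* **118** 987–999.

James, G. M. and Sugar, C. A. (2003). Clustering for sparsely sampled functional data. *J. Amer. Statist. Assoc.* **98** 397–408.

Johns, M. V. (1957). Non-parametric empirical Bayes procedures. *Ann. Math. Statist.* **28** 649–669.

Lin, Z. and Wang, J.-L. (2022). Mean and covariance estimation for functional snippets. *J. Amer. Statist. Assoc.* **117** 348–360.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

Peng, J. and Müller, H.-G. (2008). Distance-based clustering of sparsely observed stochastic processes, with applications to online auctions. *Ann. Appl. Stat.* **2** 1056–1077.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

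Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–645.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44** 2281–2321.
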